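\documentclass{article}
\usepackage[a4paper, left=3cm, right=3cm, top=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eproj}{e_{\mathrm{proj}}}
\newcommand{\erom}{e_{\mathrm{rom}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Price of Symplecticity in Model Reduction:\\
Spectral Sketching and a Sharp Quadratic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

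\begin{document}
\maketitle

\begin{abstract}
Symplectic reduced bases are selected by their snapshot projection error, and
by this measure structure preservation costs at most a factor of two in
dimension. We show that for the simulated trajectories the cost is quadratic.
Suppose that the states and forces of a driven Hamiltonian system are resolved
by an ortho-symplectic basis with $n$ degrees of freedom. As the projection
error tends to zero, the worst-case relative error of the best
structure-preserving reduced model with $k$ degrees of freedom,
$n\le k\le n^2$, tends to $(n/k-1/n)^{1/2}$, up to absolute constants. Exactly
$n^2$ degrees of freedom are therefore needed to attain the projection error,
whereas $n$ suffice without structure. The lower bound allows arbitrary
symplectic bases and reduced Hamiltonians, and at small amplitudes it extends to
smooth nonlinear manifolds. The threshold is attained by a random sketch that
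commutes with the stiff part of the Hamiltonian and is exactly symplectic on the
basis. For nonlinear and parameter-dependent systems, this sketch gives a
Hamiltonian reduced model whose error is bounded by the projection errors of
state and force, with constants independent of the stiff operator. Exact
Galerkin projection on ortho-symplectic bases admits no such bound in any fixed
dimension, even for $n=1$.
\end{abstract}

\section{Introduction}

Symplectic model order reduction (MOR) replaces a large Hamiltonian system by a
small one \cite{Peng2016,Afkham2017}. The reduced basis is normally chosen to
make the projection error of a set of snapshots small. At this level the
symplectic constraint is mild, since every subspace is contained in the range
of an ortho-symplectic basis of at most twice its dimension, and the best such
basis is given by the complex SVD \cite{Peng2016,Buchfink2019}.

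A reduced-order model (ROM), however, has to generate its own trajectories.
Already for a linear system of Schr\"odinger type with Hamiltonian matrix $H$
on a time interval $[0,T]$, the usual estimate of the trajectory error by the
projection error loses a factor $1+T\|H\|_2$. This factor diverges under mesh
refinement. Error estimates for structure-preserving ROMs can be found in
\cite{Chaturantabut2016,Gruber2024}. The familiar lower bounds in MOR come from
Kolmogorov widths \cite{Greif2019,Unger2019,Hesthaven2026}. They apply to
structured and unstructured methods alike, and so do not tell us whether
preserving the structure costs anything.

Our starting point is the work of Herkert, Haasdonk and Fehr
\cite{Herkert2026}. They compute an ortho-symplectic basis in one pass and
bound its projection error. Building on \cite{Balabanov2019}, they then
assemble a quadratic reduced Hamiltonian from a random sketch and bound the
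distance between the sketched and the exactly projected ROM. The step from
projection error to trajectory error is not covered, and in their largest
Schr\"odinger experiment $T\|H\|_2$ is about $4\cdot10^6$. They also leave
nonlinear systems open. Structure-preserving hyper-reduction
\cite{Chaturantabut2016,Pagliantini2023} lowers the cost of evaluating a
projected nonlinearity, but it starts from the projected model and does not
address this step either.

Sketched assembly makes the reduced Hamiltonian a design variable in addition
to the basis. This suggests the question studied here: if both may be chosen
freely, how large must a structure-preserving ROM be in order to attain the
projection error, uniformly in $T\|H\|_2$? Our results are the following.

\begin{enumerate}
\item
We introduce \emph{spectral sketching}. It turns any ortho-symplectic basis with
$n$ degrees of freedom into a Hamiltonian ROM with at most $n^2$. The full
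Hamiltonian may consist of an arbitrarily stiff quadratic part and a nonlinear,
parameter- and time-dependent part with Lipschitz gradient. The mean-square
error is controlled by the projection errors of state and force, independently
of the quadratic part (Theorem~\ref{thm:upper}).

\item
We prove that $n^2$ is the exact threshold and determine what happens below it.
Let $\mathcal E(n,k)$ be the worst-case relative error, over driven linear
systems, of the best structure-preserving ROM with $k$ degrees of freedom, in
the limit of vanishing projection error. Then
\[
\frac1{120}\sqrt{\frac nk-\frac1n}\;\le\;\mathcal E(n,k)\;\le\;
4\sqrt{\frac nk-\frac1n},\qquad n\le k\le n^2
\]
(Theorem~\ref{thm:price}). Without structure the same quantity is zero for
$k=n$. Enlarging a symplectic ROM by any constant factor can thus leave an
error of order one, although the snapshots are resolved to any prescribed
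accuracy.

\item
We show that the freedom to change the reduced Hamiltonian is needed. For every
$k$ there are problems on which a sketched ROM with one degree of freedom is
more accurate, by an arbitrarily large factor, than the exact Galerkin ROM on
every ortho-symplectic basis with $k$ degrees of freedom
(Theorem~\ref{thm:galerkin}).
\end{enumerate}

To our knowledge, no superlinear gap in dimension between symplectic and
unstructured ROMs was known. Several of our tools are classical. The sampling
step is the randomized Carath\'eodory elimination of balanced sampling
\cite{Deville2004}. The number $n^2$ is familiar as the maximal number of
outcomes of an extremal quantum measurement \cite{DAriano2005}, and the rate
$\sqrt{n/k}$ from spectral sparsification \cite{Batson2012}. That lossless
systems need many states to imitate dissipation over long times is a theme of
\cite{Sandberg2011}; here the full system is itself lossless. The main new step
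is a rigidity argument. It shows that on suitable problems \emph{every}
accurate structure-preserving ROM produces a sparse quadrature rule for the
spectral measure of $H$.

Section~\ref{sec:background} fixes the setting and the class of ROMs.
Section~\ref{sec:sketch} develops spectral sketching, and
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion}
discusses the scope of the results. An auxiliary matrix construction is given
in Appendix~\ref{app:frame}.

\section{Background on structure-preserving MOR}
\label{sec:background}

\subsection{Hamiltonian systems and ortho-symplectic bases}

We identify $[q^\top,p^\top]^\top\in\R^{2N}$ with $q+\ii p\in\C^N$. The
canonical Poisson matrix $J$, in any dimension, then acts as multiplication by
$-\ii$. The inner product and the symplectic form are
\[
\langle x,y\rangle=x^\top y=\operatorname{Re}x^*y,\qquad
\omega(x,y)=x^\top Jy=\operatorname{Im}x^*y .
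\]
Real matrices are real-linear maps between complex spaces. Those that commute
with $J$ are the complex matrices, and we use the same letter for both forms.
An ortho-symplectic basis with $n$ degrees of freedom is a matrix
$U\in\C^{N\times n}$ with $U^*U=I$ \cite{Peng2016}. We write $P=UU^*$ and
$P^\perp=I-P$.

We consider Hamiltonians $\mathcal H(x,t)=\frac12x^*Hx+F(x,t)$ with Hermitian
$H$, that is, systems
\begin{equation}\label{eq:fom}
\dot x=-\ii Hx+g(x,t),\qquad g:=J\nabla_xF,\qquad x(0)=x_0 .
\end{equation}
The force $g$ is piecewise continuous in $t$ and $L$-Lipschitz in $x$.
Parameters enter through $F$ and $x_0$. Real positive definite matrices $H$
that do not commute with $J$ are treated in Remark~\ref{rem:williamson}. For an
orthonormal eigenbasis $H\phi_j=\lambda_j\phi_j$ we set $x_j:=\phi_j^*x$ and
$a_j:=U^*\phi_j$, $j=1,\dots,N$, so that
\begin{equation}\label{eq:frame}
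\sum_{j=1}^Na_ja_j^*=I_n .
\end{equation}

\subsection{Structure-preserving reduced models of driven systems}

For the lower bounds it is enough to take $F(x,t)=x^\top J^\top Uu(t)$, which
gives
\begin{equation}\label{eq:driven}
\dot x=-\ii Hx+Uu(t),\qquad x(0)=0 .
\end{equation}
Here the force lies exactly in the reduced space. A \emph{problem of rank $n$}
consists of a positive definite Hermitian $H$ of any size $N$, a basis
$U\in\C^{N\times n}$ with $U^*U=I$, a horizon $T$, and a finite family of
piecewise continuous inputs $u$ whose states $x^u$ do not all vanish. Given
approximations $y^u$, we define
\[
\eproj^2:=\frac{\sum_u\int_0^T\|P^\perp x^u\|^2\dd t}
               {\sum_u\int_0^T\|x^u\|^2\dd t},\qquad
\erom^2:=\frac{\sum_u\int_0^T\|x^u-y^u\|^2\dd t}
              {\sum_u\int_0^T\|x^u\|^2\dd t}.
\]
These are the relative Frobenius errors of the continuous-time snapshot matrix.

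\begin{definition}[Structure-preserving ROM]\label{def:rom}
A \emph{structure-preserving ROM with $k$ degrees of freedom} for
\eqref{eq:driven} is a system
\[
\dot z=J\widehat Hz+\widehat Bu(t),\qquad z(0)=0,\qquad y=Dz,
\]
with $\widehat H=\widehat H^\top\in\R^{2k\times2k}$,
$\widehat B\in\R^{2k\times2n}$ and $D\in\R^{2N\times2k}$, that has at least one
of the following properties.
\begin{enumerate}
\item[(S1)] The reconstruction is symplectic: $D^\top JD=J$.
\item[(S2)] The forcing is pulled back: $\widehat B=JD^\top J^\top U$, so that
the reduced Hamiltonian is $\frac12z^\top\widehat Hz+F(Dz,t)$.
\end{enumerate}
\end{definition}

The matrix $\widehat H$ may be indefinite and unrelated to $H$, the matrix $D$
may be unrelated to $U$, and the ROM may be designed with full knowledge of the
problem. Symplectic Galerkin projection satisfies both conditions. Sketched
\cite{Herkert2026} and inferred \cite{Sharma2022} Hamiltonians on a symplectic
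basis satisfy (S1), however the force is treated. The noncanonical ROMs of
\cite{Gong2017,Gruber2024} satisfy (S2) once their constant Poisson matrix,
assumed invertible, is brought into canonical form. The quantity of interest is
\begin{equation}\label{eq:E}
\mathcal E(n,k):=\lim_{\varepsilon\downarrow0}\;
\sup_{\substack{\text{problems of rank }n\\ \eproj\le\varepsilon}}\;
\inf_{\substack{\text{structure-preserving ROMs with}\\
\text{at most }k\text{ degrees of freedom}}}\erom .
\end{equation}

\subsection{Reduced models without structure}
\label{sec:unstructured}

If (S1) and (S2) are both dropped, $n$ degrees of freedom suffice. This follows
from volume sampling \cite{Deshpande2006,Derezinski2017}. Work in the
eigenbasis of $H$, and draw a set $\mathcal S$ of $n$ row indices with
probability $|\det U_{\mathcal S}|^2$. Integrate the $n$ decoupled equations
for $x_{\mathcal S}$ and put $y=UU_{\mathcal S}^{-1}x_{\mathcal S}$. For
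$j\notin\mathcal S$ we have
$|\det U_{\mathcal S}|\,|x_j-y_j|=|\det[U,x]_{\mathcal S\cup\{j\}}|$. The
Cauchy--Binet formula therefore gives
\[
\E\|x-y\|^2\le(n+1)\det\bigl([U,x]^*[U,x]\bigr)=(n+1)\|P^\perp x\|^2 ,
\]
and some realization has $\erom\le\sqrt{n+1}\,\eproj$.

\section{Spectral sketching of the Hamiltonian}
\label{sec:sketch}

\subsection{Construction and algorithm}

A sketch that commutes with $H$ makes no error in propagating the stiff part of
\eqref{eq:fom}. For weights $w\in[0,\infty)^N$ with $k$ nonzero entries we
therefore set
\begin{equation}\label{eq:sketch}
\Theta x:=\bigl(\sqrt{w_j}\,x_j\bigr)_{w_j>0}\in\C^k,\qquad
\Lambda:=\operatorname{diag}(\lambda_j)_{w_j>0},\qquad\text{so that}\quad
\Theta H=\Lambda\Theta .
\end{equation}
We choose the weights so that $\Theta$ is exactly symplectic on $\range(U)$ and
does not expand any vector in the mean.

\begin{algorithm}[ht]
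\caption{Weights of the spectral sketch}\label{alg:weights}
\begin{algorithmic}[1]
\Require Vectors $a_1,\dots,a_N\in\C^n$ satisfying \eqref{eq:frame}, read once.
\Ensure Weights $w\ge0$ with at most $n^2$ nonzero entries.
\State $w\gets0$.
\For{$j=1,\dots,N$ with $a_j\neq0$}
  \State $w_j\gets1$.
  \If{$w$ has $n^2+1$ nonzero entries}
    \State Find a real $\gamma\neq0$, supported on them, with
           $\sum_l\gamma_la_la_l^*=0$.
    \State $t_\pm\gets\max\{t:w\pm t\gamma\ge0\}$.
    \State $w\gets w+t_+\gamma$ with probability $t_-/(t_++t_-)$, otherwise
           $w\gets w-t_-\gamma$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of the sketch]\label{lem:sketch}
The weights of Algorithm~\ref{alg:weights} satisfy $k\le\min\{n^2,N\}$ and
$(\Theta U)^*\Theta U=I$ in every realization. Moreover,
$\E\|\Theta x\|^2\le\|x\|^2$ for all $x\in\C^N$.
\end{lemma}

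\begin{proof}
The Hermitian $n\times n$ matrices form a real space of dimension $n^2$, so
$\gamma$ exists. Taking traces gives $\sum_l\gamma_l\|a_l\|^2=0$. Hence $\gamma$
has entries of both signs and $0<t_\pm<\infty$. The random update removes at
least one index, preserves $\sum_lw_la_la_l^*$, and has conditional mean zero.
At the end, $(\Theta U)^*\Theta U=\sum_jw_ja_ja_j^*=I$ by \eqref{eq:frame}, and
$\E w_j\in\{0,1\}$ for every $j$.
\end{proof}

Complete $\Theta U$ to a unitary matrix $[\Theta U,W]$, and append to $U$ any
$k-n$ further orthonormal columns $U'$. Then
$\widehat U:=[U,U'][\Theta U,W]^*\in\C^{N\times k}$ is an ortho-symplectic
basis with
\begin{equation}\label{eq:exact}
\widehat U\Theta U=U,\qquad \widehat U^*U=\Theta U .
\end{equation}
The \emph{spectrally sketched ROM} is the canonical system with Hamiltonian
$\frac12z^*\Lambda z+F(\widehat Uz,t)$:
\begin{equation}\label{eq:rom}
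\dot z=-\ii\Lambda z+\widehat U^*g(\widehat Uz,t),\qquad
z(0)=\widehat U^*x_0,\qquad y=\widehat Uz .
\end{equation}
It differs from the Galerkin ROM on $\widehat U$ only in that $\Lambda$ replaces
$\widehat U^*H\widehat U$. For \eqref{eq:driven} it satisfies both (S1) and
(S2). If $H$ is positive definite, so is $\Lambda$ in every realization.

\subsection{Error analysis}

The construction uses only $H$ and $U$. One sketch thus serves all forces,
parameters, initial values and horizons.

\begin{theorem}[Stiffness-independent trajectory error]\label{thm:upper}
Let $x$ solve \eqref{eq:fom}, let $y$ be given by \eqref{eq:rom}, and set
$\err(t):=(\E\|x(t)-y(t)\|^2)^{1/2}$ and
\[
\rho(t):=\|P^\perp x(t)\|+\|P^\perp x_0\|+\int_0^t\|P^\perp g(x(s),s)\|\dd s .
\]
The ROM has at most $n^2$ degrees of freedom, and for all $t\ge0$,
\begin{equation}\label{eq:upper}
\err(t)\le2\rho(t)+L\int_0^t\ee^{L(t-s)}\,2\rho(s)\dd s .
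\end{equation}
If $F(x,t)=\frac12x^*H'(t)x$ with Hermitian $H'(t)$, then
\begin{equation}\label{eq:upperlin}
\err(t)\le2\rho(t)+2L\int_0^t\|P^\perp x(s)\|\dd s .
\end{equation}
\end{theorem}

\begin{proof}
We compare $z$ with the sketch of the exact solution and put $d:=z-\Theta x$.
By \eqref{eq:exact}, the maps $\widehat U\Theta-I$ and $\widehat U^*-\Theta$
vanish on $\range(U)$. Together with $\Theta H=\Lambda\Theta$ this gives
$d(0)=(\widehat U^*-\Theta)P^\perp x_0$ and
\begin{align}
\dot d&=-\ii\Lambda d+\widehat U^*\bigl(g(y,t)-g(x,t)\bigr)
        +(\widehat U^*-\Theta)P^\perp g(x,t),\label{eq:d}\\
y-x&=\widehat Ud+(\widehat U\Theta-I)P^\perp x .\label{eq:yx}
\end{align}
For a deterministic vector $v$, both $(\widehat U\Theta-I)v$ and
$(\widehat U^*-\Theta)v$ have norm at most $\|v\|+\|\Theta v\|$. By
Lemma~\ref{lem:sketch}, their root mean square is at most $2\|v\|$. The
propagator $\ee^{-\ii t\Lambda}$ is unitary and $x$ is deterministic. Variation
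of constants and Minkowski's inequality therefore yield
\[
\err(t)\le2\rho(t)+L\int_0^t\err(s)\dd s ,
\]
and Gronwall's lemma gives \eqref{eq:upper}.

In the quadratic case we insert \eqref{eq:yx} into \eqref{eq:d}. The
homogeneous part becomes $-\ii(\Lambda+\widehat U^*H'(t)\widehat U)d$, whose
propagator is again unitary. The additional source
$-\ii\widehat U^*H'(t)(\widehat U\Theta-I)P^\perp x$ has root mean square at most
$2L\|P^\perp x\|$. This proves \eqref{eq:upperlin}.
\end{proof}

\begin{remark}[Parameter-separable Hamiltonians]
The force term in $\rho$ can be controlled by including force snapshots in the
basis construction. For $H(\mu)=H+\sum_{q=1}^Q\vartheta_q(\mu)H_q$ this is not
necessary. Given a basis $U_0$, let $U$ span the columns of
$U_0,H_1U_0,\dots,H_QU_0$, and let $r(t)$ be the distance of $x(t)$ from
$\range(U_0)$. Then $\|P^\perp g(x,t)\|\le Lr(t)$ with $L=\|H(\mu)-H\|_2$, and
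\eqref{eq:upperlin} gives
\[
\err(t)\le2r(t)+2r(0)+4L\int_0^tr(s)\dd s .
\]
For the Schr\"odinger problem of \cite{Herkert2026}, centered at $\mu=3/2$, we
have $Q=1$ and $LT\le1/2$ on every mesh.
\end{remark}

\begin{remark}[General positive definite quadratic part]\label{rem:williamson}
Let $H\in\R^{2N\times2N}$ be symmetric positive definite. By Williamson's
theorem \cite{Williamson1936}, there is a symplectic matrix $S$ such that
$S^\top HS$ is diagonal and commutes with $J$. We apply
Theorem~\ref{thm:upper} in the coordinates $S^{-1}x$ to the complex span of
$S^{-1}\range(U)$, which has dimension at most $2n$. The result is a ROM on a
symplectic basis with at most $4n^2$ degrees of freedom. It satisfies
\eqref{eq:upper} with all distances and $L$ measured in the norm
$\|S^{-1}\cdot\|$.
\end{remark}

\subsection{Computation without eigenvectors}

Since $U'$ is arbitrary, the ROM uses $H$ only through the pairs
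$(\lambda_j,a_j)$. These can be taken from a surrogate.

\begin{proposition}[Surrogate spectral data]\label{prop:surrogate}
Let $\widetilde H$ be Hermitian of size at most $N$, let
$\widetilde U^*\widetilde U=I_n$, and assume
\[
\|U^*\ee^{-\ii tH}U-\widetilde U^*\ee^{-\ii t\widetilde H}\widetilde U\|_2
\le\delta\le1\qquad\text{for }|t|\le T .
\]
Construct $\Theta$ and $\Lambda$ from $(\widetilde H,\widetilde U)$, and define
$\widehat U$ as before with $\Theta\widetilde U$ in place of $\Theta U$. Then
\eqref{eq:upper} holds on $[0,T]$ with $2\rho$ replaced by
$3\rho+3\sqrt\delta\,M$, where $M:=\|x_0\|+\int_0^T\|g(x(s),s)\|\dd s$.
\end{proposition}

\begin{proof}
Consider the vector measure $\dd c(s):=U^*x_0\,\delta_0+U^*g(x(s),s)\dd s$,
whose total variation on $[0,T]$ is at most $M$. Set
\[
x'(t):=\int_{[0,t]}\ee^{-\ii(t-s)H}U\dd c(s),\qquad
\tilde x(t):=\int_{[0,t]}\ee^{-\ii(t-s)\widetilde H}\widetilde U\dd c(s).
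\]
Then $\|x-x'\|\le\rho-\|P^\perp x\|$, so $\|P^\perp x'\|$ and $\|Px'-x\|$ are at
most $\rho$. The assumption gives $\|U^*x'-\widetilde U^*\tilde x\|\le\delta M$.
Expanding the squared norms as double integrals gives
$|\|x'\|^2-\|\tilde x\|^2|\le\delta M^2$. By the Pythagorean theorem,
$\tilde r:=\tilde x-\widetilde U\widetilde U^*\tilde x$ satisfies
$\|\tilde r\|^2\le\rho^2+3\delta M^2$.

The function $\Theta\tilde x$ solves the linear equation with matrix
$-\ii\Lambda$, source $\widehat U^*Pg(x,t)$ and initial value
$\widehat U^*Px_0$. Hence
$\|z-\Theta\tilde x\|\le\rho+L\int_0^t\|y-x\|\dd s$. Finally,
\[
y-x=\widehat U(z-\Theta\tilde x)+\widehat U\Theta\tilde r
    +U(\widetilde U^*\tilde x-U^*x')+(Px'-x).
\]
Taking root mean squares gives
$\err(t)\le3\rho(t)+3\sqrt\delta M+L\int_0^t\err(s)\dd s$, and Gronwall's lemma
applies.
\end{proof}

For example, $\ell$ steps of the block Lanczos method started at $U$ reproduce
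the moments $U^*H^jU$ for $j<2\ell$ \cite{Golub2010}. Taylor's theorem then
gives $\delta\le2(T\|H\|_2)^{2\ell}/(2\ell)!$, which is at most
$2\cdot4^{-\ell}$ for $\ell\ge\ee T\|H\|_2$. In exact arithmetic the recurrence
keeps only $\mathcal O(n)$ full-order vectors at a time. Stiffness thus enters
the offline cost, but neither the dimension nor the error bound of the ROM.

\section{Lower bounds for structure-preserving reduced models}
\label{sec:lower}

We use inputs after which the full system comes to rest. A ROM without damping
keeps any excitation that it picks up by mistake. Over a long horizon this
forces it to consist of true modes with their true input directions. Short
pulses then test whether these modes can represent the symplectic form on
$\range(U)$.

\subsection{Model problems}
\label{sec:model}

Fix nonzero vectors $a_1,\dots,a_N\in\C^n$ satisfying \eqref{eq:frame}. Let $U$
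have rows $a_j^*$, let $\Pi_j:=a_ja_j^*/\|a_j\|^2$, and set
\[
H:=2\pi\operatorname{diag}(1,\dots,N),\qquad Y_0(t):=\ee^{-\ii tH}U .
\]
Let $\mathcal B:=\{e_1,\ii e_1,\dots,e_n,\ii e_n\}$ be the standard real basis
of $\C^n$. For $0<\tau<1$ and $v\in\mathcal B$ we define the measures
\begin{align*}
\nu_1^v&:=(\delta_0-\delta_1)v,\\
\nu_2^v&:=\delta_0v-\mathbf 1_{[0,1]}(t)\sum_{j=1}^N\ee^{-2\pi\ii jt}\Pi_jv\dd t,\\
\nu_3^v&:=\tau^{-1}(\delta_0-\delta_\tau-\delta_1+\delta_{1+\tau})v .
\end{align*}
The response to such a measure is $x^\nu:=(\mathbf 1_{t>0}Y_0)*\nu$. To the right
of the support of $\nu$, its $j$-th component is
$\ee^{-2\pi\ii jt}a_j^*\int\ee^{2\pi\ii js}\dd\nu(s)$. This vanishes in all
three cases, for $\nu_2^v$ because $a_j^*(v-\Pi_jv)=0$. All responses are
therefore supported in $[0,2]$.

The responses to $\nu_1^v$ and $\nu_2^v$ do not depend on $\tau$. On $(0,\tau)$
and $(1,1+\tau)$, the response to $\nu_3^v$ has norm $1/\tau$ and distance at
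most $\|H\|_2$ from $\range(U)$. Elsewhere its norm is at most $\|H\|_2$.
Summing over the $6n$ measures, we obtain
\begin{equation}\label{eq:signal}
\sum_\nu\|x^\nu\|_{L^2}^2=\frac{4n}\tau+\mathcal O(1),\qquad
\sum_\nu\|P^\perp x^\nu\|_{L^2}^2=\mathcal O(1).
\end{equation}
Here and below, implied constants depend only on $a_1,\dots,a_N$.

For $m\in\mathbb N$ let $\varphi_m:=m\mathbf 1_{[0,1/m]}$. The problem
$\mathcal P_{\tau,m}$ has horizon $T=m$ and the $6n$ bounded, piecewise
continuous inputs $\nu*\varphi_m$. Its states $x^\nu*\varphi_m$ converge to
$x^\nu$ in $L^2(0,\infty)$. By \eqref{eq:signal},
\begin{equation}\label{eq:smallproj}
\lim_{m\to\infty}\eproj(\mathcal P_{\tau,m})=\mathcal O(\sqrt\tau).
\end{equation}

\subsection{Rigidity of accurate reduced models}

In this subsection $\tau$ and $k$ are fixed. For infinitely many $m$, suppose we
are given a structure-preserving ROM for $\mathcal P_{\tau,m}$ with at most $k$
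degrees of freedom, and suppose that the errors $\erom$ converge to
$\eta<\infty$. We pass to subsequences without further notice. In particular,
either all ROMs satisfy (S1) or all satisfy (S2). For the $m$-th ROM put
\[
Y_m(t):=D\ee^{tJ\widehat H}\widehat B\in\R^{2N\times2n}\quad(t\in\R),\qquad
Z_m:=(\mathbf 1_{t>0}Y_m)*\varphi_m .
\]
Its outputs are $Z_m*\nu$. The matrices of the ROMs need not stay bounded, so we
take limits of $Z_m$. An \emph{exponential polynomial} is a function whose
entries are finite linear combinations of terms $t^l\ee^{\zeta t}$. We call the
numbers $\zeta\in\C$ its exponents.

\begin{lemma}[Limit of the impulse responses]\label{lem:rigid}
The functions $Z_m$ converge weakly in $L^2_{\mathrm{loc}}(\R)$ to
$\mathbf 1_{t>0}Y$, where $Y=Y_{\mathrm d}+Y_{\mathrm p}$ is an exponential
polynomial. All exponents of $Y_{\mathrm d}$ have negative real part, and
\begin{equation}\label{eq:modal}
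Y_{\mathrm p}(t)v=\sum_{j\in\mathcal S}D_j\bigl(\ee^{-2\pi\ii jt}a_j^*v\bigr)
\end{equation}
for a set $\mathcal S\subseteq\{1,\dots,N\}$ with $|\mathcal S|\le k$ and
real-linear maps $D_j:\C\to\C^N$. Moreover,
\begin{equation}\label{eq:eta}
\eta^2\ge\frac{\inf_{0<t<\tau}\beta(t)^2}{2n+\mathcal O(\tau)},\qquad
\beta(t)^2:=\frac12\sum_{v\in\mathcal B}\|(Y(t)-Y_0(t))v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Compactness.}
The outputs for $\nu_1^v$, $v\in\mathcal B$, show that $Z_m-Z_m(\cdot-1)$ is
bounded in $L^2(0,m)$. Since $Z_m$ vanishes for $t<0$, the sequence $Z_m$ is
bounded in $L^2$ on every bounded interval. Let $Z$ be a weak limit. Convolution
with $\nu$ is weakly continuous on such intervals, so lower semicontinuity of
the norm gives
\begin{equation}\label{eq:lsc}
\sum_\nu\|Z*\nu-x^\nu\|_{L^2(0,\infty)}^2\le\eta^2\sum_\nu\|x^\nu\|_{L^2}^2 .
\end{equation}
In particular, $Z*\nu\in L^2(0,\infty)$ for each $\nu$.

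Let $p_m$ be the characteristic polynomial of $J\widehat H$, scaled to have a
coefficient vector of norm one. We may assume $p_m\to p$, where $p\ne0$ is real
and of degree at most $2k$. We have $p_m(\partial_t)Y_m=0$ on $\R$, and
$Z_m=Y_m*\varphi_m$ for $t>1/m$. Hence $p(\partial_t)Z=0$ on $(0,\infty)$ in the
sense of distributions. It follows that $Z=\mathbf 1_{t>0}Y$ for an exponential
polynomial $Y$ whose exponents are roots of $p$. On $(0,\tau)$, the error for
$\nu_3^v$ equals $\tau^{-1}(Y-Y_0)v$. Inserting this and \eqref{eq:signal} into
\eqref{eq:lsc} proves \eqref{eq:eta}.

\emph{Step 2: Periodicity.}
Let $Y_{\mathrm d}$ collect the terms of $Y$ whose exponents have negative real
part, and put $Y_{\mathrm p}:=Y-Y_{\mathrm d}$. Since $Z*\nu_1^v\in L^2$, the
function $Y_{\mathrm p}-Y_{\mathrm p}(\cdot-1)$ lies in $L^2(1,\infty)$. A
nonzero exponential polynomial whose exponents have nonnegative real part cannot
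lie in this space, because the span of its forward translates contains a pure
exponential with one of these exponents. So $Y_{\mathrm p}$ is $1$-periodic, and
hence a trigonometric polynomial. Let
$\mathcal S:=\{1\le j\le N:p(2\pi\ii j)=0\}$. The nonreal roots of $p$ come in
conjugate pairs, so $|\mathcal S|\le k$.

\emph{Step 3: Input directions.}
For $t>1$, the function $Z*\nu_2^v$ is the sum of the decaying function
$Y_{\mathrm d}*\nu_2^v$ and the periodic function $Y_{\mathrm p}*\nu_2^v$. The
sum is square integrable, so the periodic part vanishes. After a change of
variable this reads
\[
Y_{\mathrm p}(t)v=\sum_{j=1}^N\int_0^1Y_{\mathrm p}(s)
\bigl[\ee^{2\pi\ii js}\ee^{-2\pi\ii jt}\Pi_jv\bigr]\dd s .
\]
By real linearity the identity holds for all $v\in\C^n$. Define
$D_j(\xi):=\|a_j\|^{-2}\int_0^1Y_{\mathrm p}(s)[\ee^{2\pi\ii js}\xi a_j]\dd s$.
The bracket is a combination of $\cos2\pi js$ and $\sin2\pi js$ with constant
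coefficients in $\R^{2n}$. Thus $D_j=0$ for $j\notin\mathcal S$, and
\eqref{eq:modal} follows.
\end{proof}

So far the structure has not been used, and the decaying part $Y_{\mathrm d}$
could account for the response to short pulses. Either of (S1) and (S2) rules
this out.

\begin{lemma}[Constraint imposed by the structure]\label{lem:structure}
Let $R\in\C^{n\times n}$ be Hermitian with $a_j^*Ra_j=0$ for all
$j\in\mathcal S$. Then, for all $t>0$,
\begin{align}
\tr R&\le2\|R\|_F\,\beta(t)+\|R\|_2\,\beta(t)^2&&\text{under (S1),}\label{eq:S1}\\
\tr R&\le\|R\|_F\bigl(\beta(t)+\sqrt n\,\|H\|_2\,t\bigr)&&\text{under (S2).}\label{eq:S2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Case (S1).}
Both $D$ and the reduced flow are symplectic. Hence
$\omega(Y_m(s)v,Y_m(t)v')$ is unchanged when $s$ and $t$ are shifted by the same
amount. The same holds for $Z_m$ as long as the arguments exceed $1/m$. We
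integrate against a product of test functions in $s$ and $t$ supported in
$(0,\infty)$. Each of the two integrals converges, so $Y$ inherits the property.

In particular, $\omega(Y(t)v,Y(t)v')$ is constant for $t>0$. Shifting $t$ by
large integers shows that it equals
$\omega(Y_{\mathrm p}(t)v,Y_{\mathrm p}(t)v')$. We insert \eqref{eq:modal} and
average over one period. Terms with indices $j\ne l$ have frequencies
$\pm j\pm l\ne0$ and drop out. Alternating forms on $\R^2$ are multiples of each
other, so $\omega(D_j\xi,D_j\xi')=w_j\operatorname{Im}\bar\xi\xi'$ with
$w_j\in\R$. We obtain
\[
\omega(Y(t)v,Y(t)v')=\operatorname{Im}v^*Gv',\qquad
G:=\sum_{j\in\mathcal S}w_ja_ja_j^* .
\]
Since $\tr GR=0$ and $Y_0(t)^*Y_0(t)=I$, the choice $v'=\ii Rv$ gives
\[
\sum_{v\in\mathcal B}\omega\bigl(Y(t)v,Y(t)[\ii Rv]\bigr)=0,\qquad
\sum_{v\in\mathcal B}\omega\bigl(Y_0(t)v,Y_0(t)[\ii Rv]\bigr)=2\tr R .
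\]
Let $X:=Y(t)-Y_0(t)$, and let $A$ be the real matrix of $\ii R$. As real
matrices they have Frobenius norms $\sqrt2\beta(t)$ and $\sqrt2\|R\|_F$.
Subtracting the two identities yields
\[
2\tr R=-\tr\bigl[(X^\top JY_0(t)+Y_0(t)^\top JX+X^\top JX)A\bigr]
\le4\|R\|_F\beta(t)+2\|R\|_2\beta(t)^2 .
\]

\emph{Case (S2).}
Now $K_m(t):=U^\top Y_m(t)J=U^\top D\ee^{tJ\widehat H}JD^\top U$. The symmetry
of $\widehat H$ gives $K_m(t)^\top=-K_m(-t)$. With $K_m^+:=U^\top Z_mJ$, it
follows that
\[
(K_m*\varphi_m)(t)=K_m^+(t)-K_m^+(1/m-t)^\top\qquad(t\in\R).
\]
The left side is annihilated by $p_m(\partial_t)$ on all of $\R$. The right side
converges in distributions to a function $K$ with $K(t)^\top=-K(-t)$ that equals
$U^\top YJ$ for $t>0$. So $p(\partial_t)K=0$ on $\R$, and $K=U^\top YJ$
everywhere by analyticity. The set of exponents of $K$ is symmetric under
$\zeta\mapsto-\zeta$ and contains none with positive real part. Therefore
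$U^\top Y_{\mathrm d}=0$.

Let $h:=U^\top Y$, and let $h_{\mathrm c}:=\frac12(h+JhJ^\top)$ be its
complex-linear part. By \eqref{eq:modal},
$h_{\mathrm c}(t)=\sum_{j\in\mathcal S}\ee^{-2\pi\ii jt}c_ja_j^*$ for some
$c_j\in\C^n$. The symmetry of $K$ reads $h(t)^\top=Jh(-t)J^\top$, which implies
$h_{\mathrm c}(t)^*=h_{\mathrm c}(-t)$. Each matrix $c_ja_j^*$ is thus Hermitian,
and so it is a multiple of $a_ja_j^*$. Consequently,
\[
\sum_{v\in\mathcal B}\langle Rv,h(t)v\rangle
=2\operatorname{Re}\tr\bigl(Rh_{\mathrm c}(t)\bigr)=0 ,
\]
where the antilinear part of $h$ cancels between $e_l$ and $\ii e_l$. It follows
that $\tr R=\frac12\sum_{v\in\mathcal B}\langle Rv,U^\top(U-Y(t))v\rangle$. The
Cauchy--Schwarz inequality and $\|U-Y_0(t)\|_2\le\|H\|_2t$ give \eqref{eq:S2}.
\end{proof}

\subsection{The price of structure preservation}

We now combine the sketch, the rigidity lemmas and the vectors constructed in
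Appendix~\ref{app:frame}.

\begin{theorem}[Sharp quadratic barrier]\label{thm:price}
For all integers $1\le n\le k\le n^2$,
\[
\frac1{120}\sqrt{\frac nk-\frac1n}\le\mathcal E(n,k)\le4\sqrt{\frac nk-\frac1n}.
\]
More precisely, the following statements hold.
\begin{enumerate}
\item[(a)] Every problem of rank $n$ has a structure-preserving ROM with at most
$k$ degrees of freedom and $\erom\le2\eproj+4\sqrt{n/k-1/n}$.
\item[(b)] If $k<n^2$, then for every $\varepsilon>0$ there is a problem of rank
$n$ with $N\le n^2$ and $\eproj\le\varepsilon$ on which every
structure-preserving ROM with at most $k$ degrees of freedom has
$\erom\ge\frac1{120}\sqrt{n/k-1/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For any weights $w\ge0$, consider the ROM with $\widehat H=\Lambda$,
$\widehat B=\Theta U$ and $D=P\Theta^*$, in the notation of \eqref{eq:sketch}.
It satisfies (S2), its state is $\Theta x$, and its output is
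$y=U\sum_jw_ja_jx_j$. It suffices to find random weights with at most $k$
nonzero entries such that
\begin{equation}\label{eq:target}
(\E\|x-y\|^2)^{1/2}\le2\|P^\perp x\|+4\sqrt{n/k-1/n}\,\|x\|
\qquad\text{for all }x\in\C^N .
\end{equation}
Indeed, integrating in time and summing over the inputs then bounds
$(\E\,\erom^2)^{1/2}$, and some realization is at least as good.

For $k\le\frac34n^2$, we draw $k$ independent indices with probabilities
$\|a_j\|^2/n$ and add $n/(k\|a_j\|^2)$ to $w_j$ at each draw of $j$. Then
$\E y=Px$ and $\E\|y-Px\|^2\le\frac nk\|x\|^2$. Since
$\frac nk\le4(\frac nk-\frac1n)$, this gives \eqref{eq:target}.

For $k>\frac34n^2$, we start from the weights of Algorithm~\ref{alg:weights}.
The matrix $P\Theta^*$ is then a contraction and $P\Theta^*\Theta P=P$. The
error $(P\Theta^*\Theta-I)P^\perp x$ thus has root mean square at most
$2\|P^\perp x\|$. List the selected vectors $b_j:=\sqrt{w_j}a_j$, padded with
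zero vectors to length $n^2$. Since $\sum_j\|b_j\|^2=n$, at least $n^2/2$ of
them satisfy $\|b_j\|^2\le2/n$. Among these we choose $\ell:=n^2-k$ disjoint
pairs uniformly at random. In each pair, an independent fair coin decides which
weight is doubled and which is set to zero. At most $k$ nonzero weights remain.
Each listed index belongs to a pair with probability at most $4\ell/n^2$.
Conditionally on the initial weights, the mean square of the change in $y$ is
therefore at most
\[
2\cdot\frac{4\ell}{n^2}\cdot\frac2n\,\|\Theta x\|^2
\le16\Bigl(\frac nk-\frac1n\Bigr)\|\Theta x\|^2 .
\]
Lemma~\ref{lem:sketch} now gives \eqref{eq:target}.

(b) Take the vectors $a_j$ of Lemma~\ref{lem:frame} and the problems
$\mathcal P_{\tau,m}$, and let $\Delta^2:=(n^2-k)/(1000k)$. For fixed $\tau$,
let $\eta$ be the limit inferior, as $m\to\infty$, of the infimum of $\erom$
over all admissible ROMs. The zero ROM shows that $\eta\le1$. We apply
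Lemma~\ref{lem:rigid} to a sequence of ROMs whose errors tend to $\eta$. For the
resulting set $\mathcal S$, Lemma~\ref{lem:frame} provides a matrix $R$ as in
Lemma~\ref{lem:structure} with $\|R\|_2\le1$ and
$\tr R\ge\|R\|_F^2\ge\Delta^2$.

Under (S1), inequality \eqref{eq:S1} gives $\beta(t)\ge(\sqrt2-1)\Delta$. Under
(S2), inequality \eqref{eq:S2} gives $\beta(t)\ge\Delta-\sqrt n\|H\|_2t$. For
small $\tau$ we thus have $\beta\ge(\sqrt2-1)\Delta$ on $(0,\tau)$ in both
cases. By \eqref{eq:eta},
\[
\eta^2\ge\frac{(\sqrt2-1)^2}{2000+\mathcal O(\tau)}\Bigl(\frac nk-\frac1n\Bigr).
\]
We have $(\sqrt2-1)^2/2000>120^{-2}$. In view of \eqref{eq:smallproj}, the
problem $\mathcal P_{\tau,m}$ has the required properties if first $\tau$ is
chosen small and then $m$ large.
\end{proof}

The barrier also applies to smooth nonlinear reconstructions, as used in
\cite{Buchfink2023,Sharma2023}, if they are to be accurate at all amplitudes.

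\begin{corollary}[Nonlinear manifolds]\label{cor:nonlinear}
For a problem from Theorem~\ref{thm:price}(b), consider a ROM
\[
\dot z=J\nabla_z\widehat{\mathcal H}(z,u(t)),\qquad z(0)=0\in\R^{2k},\qquad
y=\Gamma(z),
\]
where $\widehat{\mathcal H}$ and $\Gamma$ are of class $C^2$,
$\nabla_z\widehat{\mathcal H}(0,0)=0$ and $\Gamma(0)=0$. Assume that
$\Gamma'(0)$ is symplectic, or that
$\widehat{\mathcal H}(z,u)=\widehat{\mathcal H}(z,0)+\Gamma(z)^\top J^\top Uu$.
If all inputs are multiplied by $\sigma>0$, then $\eproj$ is unchanged and
$\lim_{\sigma\to0}\erom\ge\frac1{120}\sqrt{n/k-1/n}$.
\end{corollary}

\begin{proof}
Solutions depend differentiably on $\sigma$. Hence $y/\sigma$ converges
uniformly on $[0,T]$ to the output of the linearized ROM, which satisfies (S1)
or (S2).
\end{proof}

\begin{remark}[Persistent excitation and damping]
The long period of rest in $\mathcal P_{\tau,m}$ is not essential. Repeat each
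input $\ell$ times at spacing $3$, with all $2^\ell$ sign patterns, and use the
horizon $3\ell$. Then $\eproj$ is unchanged. Cross terms cancel in the sum over
the signs, so $\erom^2$ is at least $1-m/(3\ell)$ times its former value for
every linear ROM. The absence of damping, on the other hand, is essential. The
model $\dot z=-z+u$, $y=Uz$, with $n$ degrees of freedom, has
$\erom=\mathcal O(\sqrt\tau)$ on $\mathcal P_{\tau,m}$ for all large $m$.
\end{remark}

\subsection{Exact Galerkin projection}

The exact Galerkin ROM on an ortho-symplectic basis $\widehat U$ has
$D=\widehat U$, $\widehat H=\widehat U^*H\widehat U$ and
$\widehat B=\widehat U^*U$. For this smaller class there is no finite threshold.

\begin{theorem}[Galerkin projection does not attain the projection error]
\label{thm:galerkin}
For every $k\ge1$ there is $\gamma_k>0$ with the following property. For every
$\varepsilon>0$ there is a problem of rank one with $\eproj\le\varepsilon$ on
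which the exact Galerkin ROM on every ortho-symplectic basis with at most $k$
degrees of freedom has $\erom\ge\gamma_k$. On the same problem, a spectrally
sketched ROM with one degree of freedom has $\erom\le2\varepsilon$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:upper} with $n=1$ and $L=0$.
For the first, we use Section~\ref{sec:model} with $N=k+1$ and positive numbers
$a_j$ such that $a_j^2$ is proportional to $3^{-j}$. For a complex subspace
$\mathcal W$ with orthogonal projector $P_{\mathcal W}$, put
$H_{\mathcal W}:=P_{\mathcal W}HP_{\mathcal W}$. Let
$\chi(\lambda):=\prod_{j=1}^N(\lambda-2\pi j)$, and let $\mathcal G$ be the
compact set of subspaces of dimension at most $k$ with
$\chi(H_{\mathcal W})P_{\mathcal W}U=0$.

We claim that no $\mathcal W\in\mathcal G$ contains the vector $U$. Suppose one
does, and assume inductively that it contains the coordinate vectors
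$\phi_1,\dots,\phi_{j-1}$. These are then eigenvectors of $H_{\mathcal W}$. The
vector $\psi:=\sum_{l\ge j}a_l\phi_l$ lies in the $H_{\mathcal W}$-invariant
space $\mathcal W\cap\{\phi_1,\dots,\phi_{j-1}\}^\perp$ and satisfies
$\chi(H_{\mathcal W})\psi=0$. It is therefore a sum of eigenvectors of
$H_{\mathcal W}$ in this space with eigenvalues in $2\pi\mathbb Z$. By the
choice of the $a_l$, the Rayleigh quotient of $\psi$ is at most
$2\pi(j+\frac12)$. So one of these eigenvectors has Rayleigh quotient at most
$2\pi j$. It lies in the span of $\phi_j,\dots,\phi_N$, and must be a multiple
of $\phi_j$. By induction $\dim\mathcal W=k+1$, a contradiction. Hence
$\gamma:=\min_{\mathcal W\in\mathcal G}\operatorname{dist}(U,\mathcal W)>0$.

Now fix $\tau$, and take Galerkin ROMs for $\mathcal P_{\tau,m}$ whose errors
tend to the limit inferior $\eta$ of the optimal Galerkin errors. We may assume
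that $\eta<\infty$ and that their subspaces converge to some $\mathcal W$. The
limit in Lemma~\ref{lem:rigid} is then
$Y(t)=\ee^{-\ii tH_{\mathcal W}}P_{\mathcal W}U$. It has no decaying part, and
$H_{\mathcal W}$ is positive on $\mathcal W$. Thus \eqref{eq:modal} shows that
$\mathcal W\in\mathcal G$. Since $Y(t)\in\mathcal W$, we get
$\beta(t)\ge\gamma-\|H\|_2t$. By \eqref{eq:eta}, $\eta>\gamma/2$ for all small
$\tau$. Together with \eqref{eq:smallproj}, this proves the theorem with
$\gamma_k:=\gamma/2$.
\end{proof}

In this example $\gamma_k$ is exponentially small in $k$. The point is that it
does not decrease with the projection error.

\section{Conclusion}
\label{sec:conclusion}

We determined how large a structure-preserving ROM must be to attain the
projection error of a basis with $n$ degrees of freedom, uniformly in stiffness
and time horizon. For driven systems the answer is exactly $n^2$, compared with
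$n$ when the structure is dropped. Between these dimensions the worst-case error
is of order $(n/k-1/n)^{1/2}$. Spectral sketching attains the threshold, and its
guarantee extends to nonlinear and parameter-dependent Hamiltonians. Exact
Galerkin projection on ortho-symplectic bases has no such guarantee in any fixed
dimension. Sketched assembly can therefore improve the accuracy of a ROM, in
addition to its original purpose of saving offline work.

The results have limits. The lower bounds are worst-case statements about
externally driven systems with $n$ inputs, and they make no assertion about
undriven linear systems. They necessarily require $T\|H\|_2$ to be large, and
our compactness argument does not say how large. The upper bound holds in mean
square and counts degrees of freedom, so fast online evaluation of a
nonlinearity still requires hyper-reduction. We have not tested the method
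numerically. Open questions include the threshold for systems with fewer than
$n$ inputs, and the tradeoff between dimension and accuracy at a given finite
value of $T\|H\|_2$.

\appendix

\section{Resolutions of the identity without sparse approximations}
\label{app:frame}

\begin{lemma}[Vectors for the lower bound]\label{lem:frame}
Let $n\le k<n^2$. There are $N\le n^2$ nonzero vectors $a_j\in\C^n$ satisfying
\eqref{eq:frame} with the following property. For every set $\mathcal S$ of at
most $k$ indices there is a Hermitian matrix $R$ with
\[
a_j^*Ra_j=0\quad(j\in\mathcal S),\qquad\|R\|_2\le1,\qquad
\tr R\ge\|R\|_F^2\ge\frac{n^2-k}{1000\,k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: One block.}
In $\C^b$ consider the $b^2$ vectors
\[
f_{jj}:=\sqrt b\,e_j,\qquad f_{jl}:=e_j+e_l,\qquad f_{lj}:=e_j+\ii e_l
\qquad(j<l).
\]
For real coefficients, the matrix $M:=\sum_{j,l}c_{jl}f_{jl}f_{jl}^*$ satisfies
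\[
|M_{jl}|^2=c_{jl}^2+c_{lj}^2\quad(j\ne l),\qquad
b\,c_{jj}=M_{jj}-\sum_{l\ne j}(c_{jl}+c_{lj}).
\]
The last expression has $2b-1\le b^2$ terms, so the Cauchy--Schwarz inequality
gives $c_{jj}^2\le\sum_l|M_{jl}|^2$. Hence $\sum_{j,l}c_{jl}^2\le2\|M\|_F^2$.
The matrix $\Sigma:=\sum_{j,l}f_{jl}f_{jl}^*$ satisfies
$bI\preceq\Sigma\preceq5bI$. The vectors $a_{jl}:=\Sigma^{-1/2}f_{jl}$ therefore
satisfy \eqref{eq:frame} in $\C^b$, and
\[
\Bigl\|\sum_{j,l}c_{jl}a_{jl}a_{jl}^*\Bigr\|_F^2
\ge\frac1{50b^2}\sum_{j,l}c_{jl}^2 .
\]
Suppose that a subset omits $r$ of these vectors. Then $I_b$ has Frobenius
distance at least $\theta:=\sqrt{r/(50b^2)}$ from the real span of the retained
matrices $a_{jl}a_{jl}^*$, since the difference has $r$ coefficients equal to
one. Let $R_0$ be the component of $I_b$ orthogonal to this span, rescaled to
Frobenius norm $\theta$, with $R_0=0$ if $r=0$. Its quadratic form vanishes on
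the retained vectors, $\|R_0\|_2\le\theta\le1$, and $\tr R_0\ge\theta^2$.

\emph{Step 2: Direct sums.}
For $b\le n$, split $\C^n$ into $q:=\lfloor n/b\rfloor$ blocks of size $b$ and
$n-qb$ single coordinates. Use the vectors of Step~1 in each block, and a unit
vector for each remaining coordinate. Then \eqref{eq:frame} holds and
$N\le n^2$. Given $\mathcal S$, let $R$ be the direct sum of the matrices $R_0$
of the blocks, extended by zero. It satisfies $a_j^*Ra_j=0$ on $\mathcal S$,
$\|R\|_2\le1$, and
\[
\tr R\ge\|R\|_F^2\ge\frac{qb^2-k}{50b^2}.
\]
If $k>n^2/4$, we take $b=n$, and the right side is at least $(n^2-k)/(200k)$.
Otherwise we take $b=\lceil4k/n\rceil\le\min\{n,5k/n\}$. Then $qb^2\ge nb/2$ and
$k\le nb/4$, so the right side is at least $n/(200b)\ge n^2/(1000k)$.
\end{proof}

\end{document}
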